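\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{lemA}{Lemma A.1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\T}{\mathcal T}
\newcommand{\AS}{\mathcal A^{\Sigma}}

\title{On the stabilizing solution of time-varying Riccati equations of zero-sum stochastic difference games:\\ A short Lyapunov proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sign indefinite Riccati difference equation of a zero-sum linear quadratic game with Markov jumps, multiplicative noise and bounded time-varying coefficients. Aberkane and Dragan proved that its finite horizon solutions converge to the unique bounded and stabilizing solution. They assume sign conditions on the weights, a suitable stabilizing strategy for the minimizing player, stochastic detectability, and a uniform lower bound on the distributions of the Markov chain. We give a short, self-contained proof under the same assumptions. Its main step is an explicit Lyapunov function for the closed loop: the parallel sum of the gaps between the solution and a strict upper and a strict lower solution.
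\end{abstract}

\noindent\textbf{Keywords:} game Riccati equations - stabilizing solution - Lyapunov function - parallel sum.

\section{Introduction}

This paper concerns the bounded and stabilizing solution of the Riccati difference equations of stochastic zero-sum games. When the quadratic term has a definite sign, the theory is well developed \cite{DMS}. In the standard regulator problem, for instance, the solution itself decreases along the closed loop, and detectability then yields stability. In a game the running cost takes both signs, and this argument is lost.

Aberkane and Dragan overcame this difficulty for bounded time-varying coefficients in their main theorem \cite[Theorem 4.6]{AD}; see \cite{ADper} for the periodic case and \cite{DAM} for continuous time. They stabilize an intermediate system, and then bound the energy of the maximizer's input by a contradiction argument over a sequence of finite horizon games, following \cite{DAM}. The proof draws on a comparison theorem, eight auxiliary statements in three appendices, and external criteria for mean square stability. Later work treats neighbouring settings. For continuous time and constant coefficients, Sun and Yong \cite{SY} use Hilbert space methods under open-loop stability and uniform convexity-concavity, while Wang \cite{Wang} solves a sequence of sign definite Riccati equations. Cai and Cao \cite{CC} study the value of difference games with independent, identically distributed input matrices. We know of no shorter proof of the theorem of \cite{AD} in the literature.

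We reprove that theorem, under its original assumptions, as Theorem \ref{main} below. The argument consists of one-step inequalities between quadratic forms, and no outside result on Riccati equations or stochastic stability is invoked.
\begin{itemize}
\item \textbf{Uniqueness:} We keep the identity of \cite{AD} for the difference of two solutions and finish by a direct induction. There is no new idea in this part.
\item \textbf{Existence:} The limit $X$ of the finite horizon solutions is obtained by classical dynamic programming, as in \cite{BB}. The minimizer's strategy then gives a strict upper solution $Y$, and detectability gives a strict lower solution $Z$. We show that
\[
S=\big((Y-X)^{-1}+(X-Z)^{-1}\big)^{-1}
\]
is a Lyapunov function for the closed loop (Lemma \ref{key}). The indefinite term enters the computation twice, with opposite signs, and cancels. This replaces the intermediate system, the energy bound and all estimates of cost functionals.
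\end{itemize}
Upper and lower solutions of game Riccati equations were used by McAsey and Mou \cite{MM}, and the parallel sum is due to Anderson and Duffin \cite{AnD}. What we believe to be new is their combination in Lemma \ref{key}. Remark \ref{credit} records further precedents.

Section 2 fixes the setting, Section 3 deals with uniqueness, and Section 4 with existence. Appendix A translates mean square stability into a matrix inequality; it contains the only probabilistic argument.

\medskip
\noindent\textbf{Notations.} Let $\mathfrak N=\{1,\dots,N\}$. A \emph{sequence} is a matrix valued function of $(t,i)\in\mathbb Z_+\times\mathfrak N$. We usually omit $(t,i)$. Relations then hold for all $(t,i)$, and constants do not depend on $(t,i)$. Symmetric matrices are ordered as quadratic forms. We write $S[x]=x^TSx$, and $S[x,u]$ for the value of the form at the vector obtained by stacking $x$ and $u$.

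\section{Problem setting}

\subsection{Model description}

The controlled system is
\[
x(t+1)=A_0(t,\theta_t)x(t)+B_0(t,\theta_t)u(t)+\sum_{k=1}^r w_k(t)\big(A_k(t,\theta_t)x(t)+B_k(t,\theta_t)u(t)\big),
\]
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The running cost is $Q(t,\theta_t)[x(t),u(t)]$, where $Q=\left(\begin{smallmatrix}M&L\\L^T&R\end{smallmatrix}\right)$ is symmetric. The Markov chain $\theta_t$ on $\mathfrak N$ has transition probabilities $p_t(i,j)$ and distributions $\pi_t$. As in \cite{AD}, we assume:
\begin{itemize}
\item[\textbf{H1)}] The sequences $A_k,B_k$ $(0\le k\le r)$ and $Q$ are bounded. Each $(p_t(i,j))_{i,j}$ is a stochastic matrix with no zero column.
\item[\textbf{H2)}] The vectors $w(t)=(w_1(t),\dots,w_r(t))^T$ are independent, with mean $0$ and covariance $I$.
\item[\textbf{H3)}] The processes $w$ and $\theta$ are independent, and $\pi_0(i)>0$ for all $i$.
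\end{itemize}
For a symmetric $n\times n$ sequence $X$ put $X^+(t,i)=\sum_jp_t(i,j)X(t+1,j)$ and
\[
\Pi_X=\sum_{k=0}^r(A_k\;\;B_k)^TX^+(A_k\;\;B_k),\qquad
Q+\Pi_X=\begin{pmatrix}M_X&L_X\\L_X^T&R_X\end{pmatrix}.
\]
The map $X\mapsto\Pi_X$ is linear and order preserving. The generalized discrete time Riccati equation (GDTRE) is
\begin{equation}\label{ric}
X=M_X-L_XR_X^{-1}L_X^T,
\end{equation}
and the gain of a solution is $F_X=-R_X^{-1}L_X^T$. For any symmetric $X$, define the symmetric dissipation matrix $D_X$ (cf.\ \cite{Wil}) by
\[
D_X[x,u]=Q[x,u]+\Pi_X[x,u]-X[x].
\]
If $X$ solves \eqref{ric}, completing the square gives
\begin{equation}\label{square}
D_X[x,u]=R_X[u-F_Xx].
\end{equation}

\subsection{The stabilizing solution}

A family $\Phi=(\Phi_0,\dots,\Phi_r)$ of $n\times n$ sequences defines a linear, order preserving operator on symmetric sequences,
\[
\T_\Phi X=\sum_{k=0}^r\Phi_k^TX^+\Phi_k .
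\]
We call $\Phi$ \emph{stable} if there are $\beta\ge1$ and $\alpha\in(0,1)$ with
\begin{equation}\label{stable}
\T_\Phi^{\ell}I\le\beta\alpha^\ell I\qquad(\ell\ge0).
\end{equation}
This is the exponential stability of Lyapunov operators used in \cite{AD}. It is also equivalent to conditional mean square exponential stability (ESMS-CI) of the stochastic system with coefficients $\Phi_k$. Appendix A checks both facts and treats the unconditional notion (ESMS).

\begin{definition}
A solution $X$ of \eqref{ric} on $\mathbb Z_+$ is \emph{stabilizing} if $\inf|\det R_X|>0$ and the family $(A_k+B_kF_X)_k$ is stable.
\end{definition}

Split $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, where $u_1$ belongs to the maximizer and $u_2$ to the minimizer. Accordingly $B_k=(B_{k1}\;\;B_{k2})$ and $L=(L_1\;\;L_2)$, and the blocks of $R$ and $R_X$ are $R_{jl}$ and $R_X^{jl}$.

\begin{definition}
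A solution $X$ is \emph{admissible} if, for some $\delta>0$,
\[
R_X^{22}\ge\delta I,\qquad R_X^\sharp:=R_X^{11}-R_X^{12}(R_X^{22})^{-1}R_X^{21}\le-\delta I .
\]
\end{definition}
An admissible solution has $|\det R_X|=|\det R_X^{22}\det R_X^\sharp|\ge\delta^m$. It is therefore stabilizing as soon as $(A_k+B_kF_X)_k$ is stable.

\section{Uniqueness conditions}

\begin{thm}[{\cite[Theorem 3.4]{AD}}]\label{unique}
Under \textbf{H1)}, two bounded and stabilizing solutions of \eqref{ric} are equal. If $A_k$, $B_k$, $Q$ and $p_t$ have a common period in $t$, such a solution has that period too.
\end{thm}

\begin{proof}
Let $X_1,X_2$ be two such solutions, with gains $F_1,F_2$. Put $\Delta=X_1-X_2$ and $\Phi^j_k=A_k+B_kF_j$. By \eqref{square}, $D_{X_j}\binom{I}{F_j}=0$. Hence
\begin{equation}\label{diff}
0=\binom{I}{F_1}^{T}(D_{X_1}-D_{X_2})\binom{I}{F_2}=\sum_k(\Phi^1_k)^T\Delta^+\Phi^2_k-\Delta .
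\end{equation}
With $c=\sup\|\Delta\|$, we claim that for all $x,y$ and $\ell\ge0$
\[
2x^T\Delta y\le c\,(\T_{\Phi^1}^\ell I)[x]+c\,(\T_{\Phi^2}^\ell I)[y].
\]
This is clear for $\ell=0$. To pass from $\ell$ to $\ell+1$, average the inequalities at $(t+1,j)$ with weights $p_t(i,j)$, substitute $\Phi_k^1x,\Phi_k^2y$ for $x,y$, sum over $k$, and use \eqref{diff}. Letting $\ell\to\infty$ gives $x^T\Delta y\le0$ for all $x,y$, so $\Delta=0$.

The second assertion follows because a shift by the period preserves the class of bounded and stabilizing solutions.
\end{proof}

\section{Existence conditions}

\subsection{Preliminary remarks}

We recall the remaining hypotheses of \cite{AD}. The first concerns the weights.
\begin{itemize}
\item[\textbf{H4)}] There are $\rho_1,\rho_2>0$ with
\[
R_{22}\ge\rho_2I,\qquad M-L_2R_{22}^{-1}L_2^T\ge0,\qquad R_{11}-R_{12}R_{22}^{-1}R_{21}\le-\rho_1I .
\]
\end{itemize}
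Write $M-L_2R_{22}^{-1}L_2^T=\check C^T\check C$. Then
\begin{equation}\label{low}
Q[x,0,u_2]\ge|\check Cx|^2+\rho_2\,|u_2+R_{22}^{-1}L_2^Tx|^2\ge0 .
\end{equation}
The \emph{auxiliary system} has coefficients $\check A_k=A_k-B_{k2}R_{22}^{-1}L_2^T$ and output matrix $\check C$. It is \emph{stochastically detectable} if $(\check A_k+H_k\check C)_k$ is ESMS for some bounded sequences $H_k$. (The form used in \cite{AD} is the special case $H_1=\dots=H_r=0$.)

Next let $K,W$ be bounded sequences, and let the minimizer play $u_2=Kx+Wu_1$. This leaves a problem with the single input $u_1$ and the data
\[
A_{kK}=A_k+B_{k2}K,\qquad B_{kW}=B_{k1}+B_{k2}W,\qquad Q_{KW}[x,u_1]=Q[x,u_1,Kx+Wu_1].
\]
The set $\AS$ consists of the pairs $(K,W)$ such that:
\begin{itemize}
\item[i)] the family $(A_{kK})_k$ is stable (equivalently, ESMS-CI);
\item[ii)] the GDTRE with these data has a bounded and stabilizing solution $\bar X$, and for some $\xi>0$
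\[
\bar R:=\binom IW^TR_{\bar X}\binom IW\le-\xi I .
\]
\end{itemize}
The pairs with $W=0$ form the subset $\AS_0$.

Here $\bar R$ is the matrix that is inverted in the equation for $\bar X$. Hence the gain $G$ of $\bar X$ in that equation is bounded. The family $(A_{kK}+B_{kW}G)_k$ is stable, and \eqref{square} for that equation reads
\begin{equation}\label{up}
D_{\bar X}[x,u_1,Kx+Wu_1]=\bar R[u_1-Gx]\le-\xi|u_1-Gx|^2\le0 .
\end{equation}

\subsection{Main results}

Let $X_\tau$ be the solution of \eqref{ric} computed backwards from $X_\tau(\tau+1,\cdot)=0$.

\begin{prop}\label{limit}
Assume \textbf{H1)} and \textbf{H4)}, and let $(K,W)\in\AS$. Then:
\begin{itemize}
\item[i)] $X_\tau$ exists for $0\le t\le\tau+1$, and $0\le X_\tau\le X_{\tau+1}\le\bar X$ there.
\item[ii)] $\tilde X=\lim_{\tau\to\infty}X_\tau$ satisfies $0\le\tilde X\le\bar X$ and is the smallest admissible positive semidefinite solution of \eqref{ric} on $\mathbb Z_+$.
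\item[iii)] If $W=0$, then $R^{11}_{\tilde X}\le-\xi I$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\T$ be the operator of the stable family $(A_{kK})_k$. Taking $u_1=0$ in \eqref{up} and using \eqref{low} gives $\bar X\ge\T\bar X$. So $\bar X\ge\T^\ell\bar X\ge-(\sup\|\bar X\|)\,\T^\ell I\to0$, that is, $\bar X\ge0$.

Suppose that $0\le X^+\le\bar X^+$ at some $(t,i)$. There $R\le R_X\le R_{\bar X}$, and hence
\begin{equation}\label{signs}
R_X^{22}\ge\rho_2I,\qquad R_X^\sharp[u_1]=\min_{u_2}R_X[u_1,u_2]\le R_X[u_1,Wu_1]\le-\xi|u_1|^2 .
\end{equation}
Thus $R_X$ is invertible and \eqref{ric} defines $X(t,i)$. Whenever $R_X^{22}>0$ and $R_X^\sharp<0$, we have $\max_{u_1}\min_{u_2}R_X[u-F_Xx]=0$, so \eqref{square} gives
\begin{equation}\label{maxmin}
X[x]=\max_{u_1}\min_{u_2}\,(Q+\Pi_X)[x,u_1,u_2].
\end{equation}
Choosing $u_1=0$ and using \eqref{low}, we get $X(t,i)\ge0$. Choosing $u_2=Kx+Wu_1$ and using $\Pi_X\le\Pi_{\bar X}$ and \eqref{up}, we get $X(t,i)\le\bar X(t,i)$. By backward induction, $X_\tau$ exists, is admissible and lies between $0$ and $\bar X$.

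The right side of \eqref{maxmin} is nondecreasing in $X^+$. So, again by backward induction, $X_\tau$ lies below every admissible solution that is positive semidefinite at time $\tau+1$, and in particular below $X_{\tau+1}$. This proves i), the existence of $\tilde X$, its bounds and its minimality.

Since $0\le\tilde X\le\bar X$, the inequalities \eqref{signs} hold for $\tilde X$. They let us pass to the limit in \eqref{ric}, and they give admissibility and iii).
\end{proof}

We can now state the theorem of Aberkane and Dragan. Two points in its wording are discussed in Remark \ref{wording}.

\begin{thm}[{\cite[Theorem 4.6]{AD}}]\label{main}
Suppose that:
\begin{itemize}
\item[a)] \textbf{H1)}--\textbf{H4)} hold;
\item[b)] $\AS\ne\emptyset$;
\item[c)] for some initial distribution $\tilde\pi_0$, the distributions $\tilde\pi_t$ of the chain satisfy $\inf_{t,i}\tilde\pi_t(i)>0$;
\item[d)] the auxiliary system is stochastically detectable.
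\end{itemize}
Then:
\begin{itemize}
\item[i)] $\tilde X=\lim_{\tau\to\infty}X_\tau$ is admissible and is the unique bounded and stabilizing solution of \eqref{ric}.
\item[ii)] If $\AS_0\neq\emptyset$, then $R_{\tilde X}^{22}\ge\mu I$ and $R_{\tilde X}^{11}\le-\mu I$ for some $\mu>0$.
\end{itemize}
If d) holds with ESMS-CI in place of ESMS, assumption c) can be dropped.
\end{thm}

The proof uses two lemmas. The first says that a solution enclosed by a strict lower solution and a strict upper solution has a stable closed loop.

\begin{lem}\label{key}
Let $X$ solve \eqref{ric} on $\mathbb Z_+$. Suppose that there are sequences $K,W$, bounded symmetric sequences $Y,Z$ and $\varepsilon>0$ such that $Z+\varepsilon I\le X\le Y-\varepsilon I$ and, for all $x,u_1,u_2$,
\begin{equation}\label{strict}
D_Y[x,u_1,Kx+Wu_1]\le-\varepsilon|x|^2,\qquad D_Z[x,0,u_2]\ge\varepsilon|x|^2 .
\end{equation}
Then the family $\Phi_k=A_k+B_kF_X$ is stable.
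\end{lem}

\begin{proof}
Put $U=Y-X$, $V=X-Z$ and $S=(U^{-1}+V^{-1})^{-1}$. Then
\begin{equation}\label{par}
S[x]=\min_{y+z=x}\big(U[y]+V[z]\big).
\end{equation}
Indeed, $y=U^{-1}Sx$ and $z=V^{-1}Sx$ add up to $x$ and satisfy $U[y+h]+V[z-h]=S[x]+(U+V)[h]$ for every $h$. In particular $\frac\varepsilon2I\le S\le bI$, where $b=\sup\|Y-Z\|\ge2\varepsilon$.

Fix $(t,i)$ and $x$, and let $x=y+z$ be the minimizing splitting in \eqref{par}. Split the input $F_Xx=(u_1,u_2)$ as well:
\[
F_Xx=v+v',\qquad v=(u_1,\;Ky+Wu_1),\qquad v'=(0,\;u_2-Ky-Wu_1).
\]
The first inequality in \eqref{strict} applies to $(y,v)$, and the second to $(z,v')$. Moreover $v-F_Xy=-(v'-F_Xz)$, so \eqref{square} gives
\begin{equation}\label{cancel}
D_X[y,v]=D_X[z,v'].
\end{equation}
Now $\Phi_kx=(A_ky+B_kv)+(A_kz+B_kv')$. Use this splitting in \eqref{par} at $(t+1,j)$, multiply by $p_t(i,j)$, and sum over $j$ and $k$. The result is $(\T_\Phi S)[x]\le\Pi_U[y,v]+\Pi_V[z,v']$. By \eqref{cancel} and \eqref{strict},
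\begin{align*}
(\T_\Phi S)[x]-S[x]
&\le\big(\Pi_U[y,v]-U[y]\big)+\big(\Pi_V[z,v']-V[z]\big)\\
&=(D_Y-D_X)[y,v]+(D_X-D_Z)[z,v']\\
&=D_Y[y,v]-D_Z[z,v']\\
&\le-\varepsilon\big(|y|^2+|z|^2\big)\le-\tfrac\varepsilon2|x|^2 .
\end{align*}
Hence $\T_\Phi S\le\alpha S$ with $\alpha=1-\varepsilon/(2b)\in(0,1)$, and so $\frac\varepsilon2\T_\Phi^\ell I\le\T_\Phi^\ell S\le b\alpha^\ell I$.
\end{proof}

The second lemma is a standard Lyapunov estimate. It will make \eqref{low} and \eqref{up} strict.

\begin{lem}\label{lyap}
For every stable family $\Phi$ there are a bounded sequence $\Lambda\ge I$ and a constant $c$ such that, for all $x,u$,
\[
\Pi_\Lambda[x,u]-\Lambda[x]\le-|x|^2+c\sum_{k=0}^r|e_k|^2,\qquad e_k=A_kx+B_ku-\Phi_kx .
\]
\end{lem}

\begin{proof}
With $\alpha,\beta$ as in \eqref{stable}, choose $\lambda\in(1,1/\alpha)$ and put $\Lambda=\sum_{\ell\ge0}\lambda^\ell\T_\Phi^\ell I$. Then $\lambda\T_\Phi\Lambda=\Lambda-I$ and $I\le\Lambda\le bI$, where $b=\beta/(1-\lambda\alpha)$. By Young's inequality,
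\[
\Lambda^+[\Phi_kx+e_k]\le\lambda\,\Lambda^+[\Phi_kx]+\frac{\lambda b}{\lambda-1}|e_k|^2 .
\]
Summing over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
i) Fix $(K,W)\in\AS$, with its $\bar X$ and $G$, and gains $H_k$ as in d). The family $(A_{kK}+B_{kW}G)_k$ is stable. So is $(\check A_k+H_k\check C)_k$, by Lemma A.1. This is the only use of c), and c) is not needed if that family is ESMS-CI. Apply Lemma \ref{lyap} to the two families, obtaining $\bar\Lambda$ and $\check\Lambda$. The respective errors are
\begin{align*}
e_k&=B_{kW}(u_1-Gx)&&\text{for }u=(u_1,Kx+Wu_1),\\
e_k&=B_{k2}(u_2+R_{22}^{-1}L_2^Tx)-H_k\check Cx&&\text{for }u=(0,u_2).
\end{align*}
Since $B_{kW}$, $B_{k2}$ and $H_k$ are bounded, \eqref{up} and \eqref{low} show that $\sum_k|e_k|^2$ is at most a constant times $-D_{\bar X}[x,u]$ in the first case, and a constant times $Q[x,u]$ in the second. So, for a small enough constant $\varepsilon>0$,
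\begin{align*}
\varepsilon\big(\Pi_{\bar\Lambda}[x,u]-\bar\Lambda[x]\big)&\le-\varepsilon|x|^2-D_{\bar X}[x,u]&&\text{for }u=(u_1,Kx+Wu_1),\\
\varepsilon\big(\Pi_{\check\Lambda}[x,u]-\check\Lambda[x]\big)&\le-\varepsilon|x|^2+Q[x,u]&&\text{for }u=(0,u_2).
\end{align*}
These are exactly the inequalities \eqref{strict} for the bounded sequences
\[
Y=\bar X+\varepsilon\bar\Lambda,\qquad Z=-\varepsilon\check\Lambda .
\]
By Proposition \ref{limit}, $\tilde X$ is an admissible solution with $Z+\varepsilon I\le0\le\tilde X\le\bar X\le Y-\varepsilon I$. It is stabilizing by Lemma \ref{key}, and Theorem \ref{unique} gives uniqueness.

ii) The limit $\tilde X$ does not depend on $(K,W)$. Take a pair in $\AS_0$ and apply Proposition \ref{limit} ii) and iii).
\end{proof}

\begin{rem}\label{wording}
i) Uniqueness refers to bounded solutions, as in \cite[Theorem 3.4]{AD}, and this restriction is necessary. Take $n=N=m_1=m_2=1$, $A_0=\frac12$, $R=\operatorname{diag}(-1,1)$ and all other coefficients zero. Then a)--d) hold, and $X(t)=c\,4^t$ is admissible and stabilizing for every $c$.

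ii) In \cite{AD} the last inequality of the theorem is printed as
\[
R_{11}+\sum_{k=1}^rB_{k1}^T\tilde XB_{k1}\le-\mu I,
\]
and the sign condition for $\AS_0$ is likewise displayed as $R_{11}+\sum_{k=0}^rB_{k1}^T\bar XB_{k1}\le-\xi I$. We read these as misprints for the bounds on $R^{11}_{\tilde X}$ and $R^{11}_{\bar X}$. The latter bound is what the definition of $\AS$ gives for $W=0$, and the former is what Section 5 of \cite{AD} uses. The literal reading is also covered: since $0\le\tilde X\le\bar X$, the printed condition on $\bar X$ implies the printed conclusion for $\tilde X$.
\end{rem}

\begin{rem}\label{credit}
The choice of $v$ in Lemma \ref{key} feeds the maximizer's input to the system controlled by $(K,W)$. This is a one-step form of a comparison that \cite[Lemma 4.9]{AD} makes along whole trajectories. For $Z=0$ and $X>0$ our Lyapunov function is $X(X^{-1}-Y^{-1})X$. Comparing the inverses of solutions of Riccati equations and inequalities is familiar from deterministic $H_\infty$ control; see \cite{GA}. The construction of $Z$ follows the known link between detectability and strict dissipativity; see \cite{GG} for deterministic systems.
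\end{rem}

\section*{Appendix A.}

We compare \eqref{stable} with the stability notions of \cite{AD}. The facts below are known \cite[Chapter 3]{DMS}, and the proofs are included for completeness.

In \cite{AD}, stabilizing solutions are defined through the exponential stability of the operators
\[
(\mathcal L(t)X)(i)=\sum_{k,j}p_t(j,i)\Phi_k(t,j)X(j)\Phi_k(t,j)^T
\]
on $N$-tuples of symmetric matrices. For the trace inner product, the adjoint of $\mathcal L(t+\ell-1)\cdots\mathcal L(t)$ is order preserving and maps $(I,\dots,I)$ to $(\T_\Phi^\ell I)(t,\cdot)$. For the norm $\max_i\|X(i)\|$, an order preserving linear operator attains its norm at $(I,\dots,I)$. Since the space is finite dimensional, this notion coincides with \eqref{stable}.

For the mean square notions, let $x(\cdot)$ solve
\[
x(s+1)=\Big(\Phi_0(s,\theta_s)+\sum_{k=1}^rw_k(s)\Phi_k(s,\theta_s)\Big)x(s),\qquad x(t)=x\in\mathbb R^n .
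\]
The family $\Phi$ is \emph{ESMS-CI} if there are $\beta\ge1$ and $\alpha\in(0,1)$ such that $\mathbb E(|x(t+\ell)|^2\mid\theta_t=i)\le\beta\alpha^\ell|x|^2$ for all $t,\ell,i,x$. The conditioning is legitimate because \textbf{H1)} and \textbf{H3)} give $\pi_t(i)>0$. The family is \emph{ESMS} if such a bound holds for $\mathbb E|x(t+\ell)|^2$. We require this only for the given chain; requiring it for every initial distribution would be a stronger hypothesis.

\begin{lemA}
Under \textbf{H1)}--\textbf{H3)}, a family is stable if and only if it is ESMS-CI. If c) of Theorem \ref{main} also holds, every ESMS family is stable.
\end{lemA}

\begin{proof}
Let $\mathcal H_s$ be the $\sigma$-algebra generated by $\theta_0,\dots,\theta_s$ and $w(0),\dots,w(s-1)$. The state $x(s)$ is $\mathcal H_s$-measurable, $w(s)$ is independent of $\mathcal H_s\vee\sigma(\theta_{s+1})$, and $\mathbb P(\theta_{s+1}=j\mid\mathcal H_s)=p_s(\theta_s,j)$. By \textbf{H2)}, every symmetric sequence $X$ therefore satisfies
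\[
\mathbb E\big(X(s+1,\theta_{s+1})[x(s+1)]\,\big|\,\mathcal H_s\big)=(\T_\Phi X)(s,\theta_s)[x(s)].
\]
Applying this $\ell$ times gives $\mathbb E(|x(t+\ell)|^2\mid\theta_t=i)=(\T_\Phi^\ell I)(t,i)[x]$, which proves the first assertion.

Under c), put $\kappa=\min_i\pi_0(i)>0$ and $\delta=\inf_{t,i}\tilde\pi_t(i)>0$. Then $\pi_0\ge\kappa\tilde\pi_0$, so $\pi_t(i)\ge\kappa\tilde\pi_t(i)\ge\kappa\delta$. Hence $\kappa\delta\,(\T_\Phi^\ell I)(t,i)[x]\le\mathbb E|x(t+\ell)|^2$, which proves the second assertion.
\end{proof}

\end{document}
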